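\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\BR{{\mathbb R}}
\def\BZ{{\mathbb Z}}
\def\one{{\mathbf 1}}

\begin{document}
\title{The exact distribution of a CUSUM change point estimator in the shift model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The change point estimator that maximizes a cumulative sum of moment functions is studied in the shift model, where the change translates the law of these functions. For one moment function and a shift of known sign, its exact distribution is found for every sample size and arbitrary exchangeable errors. The true change point is always a mode, and the bias and the mean absolute error are computed to within half an observation. For i.i.d.\ continuous errors with mean zero, the location of the maximum of Hinkley's two-sided random walk is shown to have an explicit law, which involves only the one-dimensional distributions of the partial sums. When the errors have a finite nonsingular covariance, this is the limit law of the multivariate estimator of Negri and Nishiyama under a fixed shift. Normal and Gamma observations are treated as examples.
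\end{abstract}

\section{Introduction}

Once a test has signalled a structural change, one wants to date the change and to know how far the date can be trusted. Cumulative sums were brought into this problem by Page \cite{Page}, and the distribution theory of the estimated date starts with Hinkley \cite{Hinkley}; see Cs\"org\H{o} and Horv\'ath \cite{CH} for a general account. Hinkley showed that, for a change of fixed size, the error of the maximum likelihood estimator behaves like the location $K$ of the maximum of a two-sided random walk. Limits of the same kind appear for least squares (Bai \cite{Bai}), for weighted cumulative sums (Antoch and Hu\v{s}kov\'a \cite{AH}) and, after a Poisson change of time, in threshold models (Dachian and Negri \cite{DN}).

The law of $K$ has proved difficult to find. Hinkley obtained $P(K=0)$ explicitly and approached the other probabilities through integral equations. For bounds and approximations see Jandhyala and Fotopoulos \cite{JF}, and for expressions in the exponential and normal models see \cite{FJ,FJK}. In applications it is customary to let the size of the change tend to zero. The walk is then replaced by a Brownian motion, for which the density is known; see Bhattacharya and Brockwell \cite{BB}, Yao \cite{Yao} and Stryhn \cite{Stryhn}. The shape and the bias of the finite sample distribution have been studied by simulation and by Brownian approximations, for example in Jiang {\em et al.} \cite{JWY} and Baek \cite{Baek}. Permutation methods give valid confidence sets (Hore and Ramdas \cite{HR}), but they do not describe the law of an estimator.

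The aim of this paper is to compute such a law exactly, for a general error distribution. Our starting point is the estimator of Negri and Nishiyama \cite{NN}. Given observations $X_1,\ldots,X_n$ and a moment function $\psi$ with values in $\BR^d$, let $\bar\psi_n$ and $\widehat\Sigma_n$ be the empirical mean and covariance of the $\psi(X_i)$. Their $Z$-process, evaluated at the method of moments estimator, and their change point estimator are
\begin{equation}\label{est}
\BZ_n(u)=\frac1n\sum_{i=1}^{\lfloor un\rfloor}(\psi(X_i)-\bar\psi_n),
\qquad
\hat u_n=\arg\max_{u\in[0,1]}\BZ_n(u)^\top\widehat\Sigma_n^{-1}\BZ_n(u).
\end{equation}
They proved that $\hat u_n$ is consistent. In their simulations its histogram peaks at the true change point, while its mean is displaced towards the centre when the change is late. We work in the shift model
\begin{equation}\label{model}
\psi(X_i)=\mu+\Delta\one\{i\le k\}+\varepsilon_i,\qquad i=1,\ldots,n,
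\end{equation}
where $\mu$, $\Delta\ne0$ and $k\in\{1,\ldots,n-1\}$ are unknown. It contains every location family, with $\psi(x)=x$, and every scale family on $(0,\infty)$, with $\psi(x)=\log x$.

The first main result, Theorem \ref{finite}, gives the distribution of the estimator for every $n$ when $d=1$ and the sign of $\Delta$ is known. The errors need only be exchangeable. The formula is written in terms of the cycles of a random permutation, and only permutations with one or two cycles are needed to obtain the bias and the mean absolute error to within $1/2$.

The second main result, Theorem \ref{limit}, solves Hinkley's problem for the walk that arises in the shift model. Let $\xi_i$ be the errors in units of the shift, supposed i.i.d., continuous and centred. Let $S_m=\xi_1+\cdots+\xi_m+(1-\rho)m$, where $\rho=\lim k/n$ for the estimator \eqref{est} and $\rho=1/2$ for least squares. Then $P(K=j)=p(j)$ for $j\ge0$, where $p$ is the nonincreasing right continuous function determined by
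\[
\int_0^\infty e^{itx}p(x)\,dx=\frac{Ee^{itS_1}-1}{it}
\exp\Big\{\sum_{m=1}^\infty\frac1mE\big[e^{itS_m}-1;\ S_m\notin(0,m]\big]\Big\}.
\]
We also give $p$ itself, as an explicit series. Negative $j$ are obtained by symmetry. To our knowledge neither result was known. For normal errors it follows that the Brownian values of the bias and of the mean absolute error differ from those of $K$ by at most $5/4$ observations, whatever the size of the shift (the latter in the least squares case).

Classical fluctuation theory gives the joint transform of the time and the height of the maximum on each side of the change. The difficulty is that the two heights must then be compared. We avoid this comparison. Seen from a candidate change point, the data form a single walk which has to stay above a line with one corner, and we prove a combinatorial identity for this event. Its ingredients have a history. The correspondence between cycles and convex minorants is due to Sparre Andersen \cite{SA} and Spitzer \cite{Spitzer}; see also Abramson and Pitman \cite{AP}. Wiener--Hopf factors attached to cones appear in Greenwood and Shaked \cite{GS}. The cuts used below are a discrete form of the contact points of the Lipschitz minorant, whose regenerative structure was found by Abramson and Evans \cite{AE}.

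The exact formulas do require a shift. For other changes we prove only that the true change point remains a mode, under a monotone likelihood ratio. In particular the choice $\psi(x)=(x,x^2)^\top$ simulated in \cite{NN} is not covered.

The paper is arranged as follows. Section \ref{notation} fixes the notation. The combinatorial identity is proved in Section \ref{broken}. Section \ref{cpp} treats the change point problem: the finite sample law is in Subsection \ref{sub1}, the law of $K$ in Subsection \ref{sub2}, and the convergence of $\hat u_n$ in Subsection \ref{sub3}. Section \ref{examples} contains the examples.

\section{Notation}\label{notation}

When a maximum is attained more than once, the smallest maximizer is taken. We write $E[X;A]=E[X\one_A]$. For numbers $y_i$ and a finite set of indices $B$, let $y_B=\sum_{i\in B}y_i$. The family of the cycles of a permutation $\pi$, regarded as sets, is ${\cal C}(\pi)$. For $J\subset{\cal C}(\pi)$, $|J|$ is the number of cycles in $J$ and $y_J=\sum_{C\in J}y_C$.

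For a measure $\nu$ on $[0,\infty)$ which is finite on bounded sets, let $\hat\nu(\lambda)=\int e^{-\lambda x}\nu(dx)$ and
\[
{\cal E}_\nu(x)=\sum_{q=0}^\infty\frac{(-1)^q}{q!}\,\nu^{*q}([0,x]),\qquad x\ge0,
\]
where $\nu^{*0}$ is the unit mass at $0$. The $q$-th term is at most $\nu([0,x])^q/q!$ in absolute value, so ${\cal E}_\nu$ is well defined and right continuous. If $\lambda>0$ and $\hat\nu(\lambda)<\infty$, then
\begin{equation}\label{lap}
\lambda\int_0^\infty e^{-\lambda x}{\cal E}_\nu(x)\,dx=e^{-\hat\nu(\lambda)}.
\end{equation}

We use the following facts on a random walk $Z_m$ with $Z_0=0$; see Feller \cite{Feller}, Chapters XII and XVIII. Let $\tau=\inf\{m:Z_m>0\}$. For $0\le z<1$ and ${\rm Re}\,\lambda\ge0$,
\begin{align}
\sum_{N\ge0}z^NP(Z_1>0,\ldots,Z_N>0)&=\exp\Big\{\sum_{m\ge1}\frac{z^m}mP(Z_m>0)\Big\},\label{F1}\\
1-E[z^\tau e^{-\lambda Z_\tau};\tau<\infty]&=\exp\Big\{-\sum_{m\ge1}\frac{z^m}mE[e^{-\lambda Z_m};Z_m>0]\Big\}.\label{F2}
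\end{align}
If $EZ_1<0$, then $\sum_mP(Z_m\ge0)/m<\infty$. If moreover $EZ_1^2<\infty$, then
\begin{equation}\label{F3}
\sum_{m\ge1}P(Z_m\ge0)<\infty,\qquad\sum_{m\ge1}\frac1mEZ_m^+=E\max_{m\ge0}Z_m<\infty;
\end{equation}
see Hsu and Robbins \cite{HsuR}, Spitzer \cite{Spitzer}, and Kiefer and Wolfowitz \cite{KW}.

\section{Partial sums above a broken line}\label{broken}

A {\em word} is a finite sequence $(y_1,\ldots,y_N)$ of real numbers, with partial sums $s_0=0,s_1,\ldots,s_N$. For $x\ge0$ we are interested in the condition
\begin{equation}\label{line}
s_m>\min(m,x),\qquad m=1,\ldots,N.
\end{equation}

\begin{definition}
A word is {\em positive} if $s_m>0$ for $1\le m\le N$, {\em slow} if $s_N-s_{N-m}\le m$ for $1\le m\le N$, and {\em admissible} if it is both. The empty word is admissible. A {\em cut} of a positive word is an index $g\in\{1,\ldots,N\}$ such that $(y_1,\ldots,y_g)$ is slow and $(y_{g+1},\ldots,y_N)$ is positive. A {\em block} is a nonempty admissible word whose only cut is its length.
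\end{definition}

Concatenation preserves positivity and slowness. An initial part of a positive word is positive, and a final part of a slow word is slow. A word satisfying \eqref{line} is positive.

\begin{lemma}\label{cuts}
(i) The positive words with first cut $g$ are exactly the concatenations of a block of length $g$ and a positive word. Such a concatenation is admissible if and only if its second factor is.

(ii) A positive word violates \eqref{line} if and only if it has a cut and its first cut $g$ satisfies $s_g\le x$.
\end{lemma}
\begin{proof}
(i) Let $g$ be a cut and $g'<g$. Since $(y_{g+1},\ldots,y_N)$ is positive, $(y_{g'+1},\ldots,y_N)$ is positive if and only if $(y_{g'+1},\ldots,y_g)$ is. Thus $g'$ is a cut of the whole word if and only if it is a cut of $(y_1,\ldots,y_g)$. This and the observations before the lemma prove (i).

(ii) Let $A=\{m\ge1:s_m\le m\}$. Condition \eqref{line} fails if and only if $s_m\le x$ for some $m\in A$. Every cut belongs to $A$, which gives one implication.

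Conversely, suppose that \eqref{line} fails, and let $l$ be the last point of $A$ at which $s$ attains its minimum over $A$. Then $s_l\le x$. We claim that $l$ is a cut. If $m>l$, then either $m\in A$ and $s_m>s_l$, or $s_m>m>l\ge s_l$. So $(y_{l+1},\ldots,y_N)$ is positive. If $0\le m<l$, then either $m\in A$ and $s_l-s_m\le0$, or $s_m\ge m$ and $s_l-s_m\le l-m$. So $(y_1,\ldots,y_l)$ is slow, and the claim holds. The first cut $g$ satisfies $g\le l$, and the word after it is positive. Hence $s_g\le s_l\le x$.
\end{proof}

Now fix $y_1,\ldots,y_N$. Each ordering of a set $B\subset\{1,\ldots,N\}$ gives a word. Let $U(B)$ and $I(B)$ be the numbers of orderings that give an admissible word and a block, respectively; thus $U(\emptyset)=1$ and $I(\emptyset)=0$. A permutation of $B$ is called {\em good} if $0<y_C\le|C|$ for each of its cycles $C$. The next lemma is the classical correspondence of \cite{SA,Spitzer}.

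\begin{lemma}\label{cycles}
$U(B)$ is the number of good permutations of $B$.
\end{lemma}
\begin{proof}
Lowering each $y_i$ by a small positive amount changes none of the relations $y_C>0$ and $y_C\le|C|$. We may therefore suppose that distinct nonempty sets have distinct means $y_C/|C|$. Each cycle of a permutation can then be started at exactly one of its elements so that its partial sums lie above their chord. List the cycles, so started, in increasing order of their means. The result is an ordering whose greatest convex minorant has one edge for each cycle. Cutting an ordering at the vertices of its minorant inverts this map.

The smallest slope of the minorant is the smallest mean of an initial part of the word, and the largest slope is the largest mean of a final part. So the word is admissible if and only if all the slopes lie in $(0,1]$.
\end{proof}

\begin{theorem}\label{count}
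Let $N\ge1$ and $x\ge0$. The number of orderings of $\{1,\ldots,N\}$ whose word is slow and satisfies \eqref{line} is
\[
\sum_{\pi\ {\rm good}}\ \sum_{J\subset{\cal C}(\pi)}(-1)^{|J|}\one\{y_J\le x\}.
\]
\end{theorem}
\begin{proof}
For set functions put $(f*f')(B)=\sum_{A\subset B}f(A)f'(B\setminus A)$. This product is commutative and associative, with unit ${\bf e}(B)=\one\{B=\emptyset\}$. Let $\bar U(B)$ be the sum of $(-1)^{|{\cal C}(\pi)|}$ over the good permutations of $B$. By Lemma \ref{cycles}, $(\bar U*U)(B)$ is the sum of $(-1)^{|J|}$ over the good permutations $\pi$ of $B$ and the sets $J\subset{\cal C}(\pi)$. Hence $\bar U*U={\bf e}$.

A nonempty admissible word has a cut, namely its length. So Lemma \ref{cuts}(i) gives $U={\bf e}+I*U$, that is $({\bf e}-I)*U={\bf e}$. Therefore
\begin{equation}\label{inverse}
{\bf e}-I=\bar U.
\end{equation}
By Lemma \ref{cuts}, the required number is
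\[
U(\{1,\ldots,N\})-\sum_{B:\,y_B\le x}I(B)U(B^c)=\sum_{B:\,y_B\le x}\bar U(B)U(B^c).
\]
Lemma \ref{cycles} turns the last sum into the stated one, with $B$ the union of the cycles in $J$.
\end{proof}

For independent summands we obtain an extension of \eqref{F1}, which is the case $x=0$.

\begin{theorem}\label{walk}
Let $S_m=Y_1+\cdots+Y_m$ be any random walk. For $x\ge0$ and $0\le z<1$ put
\begin{align*}
q_N(x)&=P(S_m>\min(m,x),\ 1\le m\le N),\\
\nu_z(dy)&=\sum_{m\ge1}\frac{z^m}mP(S_m\in dy,\ 0<S_m\le m).
\end{align*}
Then
\[
\sum_{N\ge0}z^Nq_N(x)=\exp\Big\{\sum_{m\ge1}\frac{z^m}mP(S_m>0)\Big\}\,{\cal E}_{\nu_z}(x).
\]
\end{theorem}
\begin{proof}
Let $h_g(dy)=P((Y_1,\ldots,Y_g)\mbox{ is a block},\ S_g\in dy)$ and $h=\sum_{g\ge1}z^gh_g$. For $\lambda>0$ put $t_m=E[e^{-\lambda S_m};0<S_m\le m]$. By exchangeability, \eqref{inverse} and independence,
\[
g!\,\hat h_g(\lambda)=E[e^{-\lambda S_g}I(\{1,\ldots,g\})]
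=-\sum_\pi\prod_{C\in{\cal C}(\pi)}(-t_{|C|}),
\]
where $\pi$ runs over all permutations of $\{1,\ldots,g\}$. The exponential formula for permutations gives
\[
1-\hat h(\lambda)=\exp\Big\{-\sum_{m\ge1}\frac{z^mt_m}m\Big\}=e^{-\hat\nu_z(\lambda)}.
\]
By \eqref{lap} and right continuity, $1-h([0,x])={\cal E}_{\nu_z}(x)$. On the other hand, Lemma \ref{cuts} gives
\[
q_N(x)=q_N(0)-\sum_{g=1}^Nh_g([0,x])\,q_{N-g}(0).
\]
Multiply by $z^N$, sum over $N$ and use \eqref{F1}.
\end{proof}

\section{Change point problem}\label{cpp}

\subsection{Distribution for a finite sample}\label{sub1}

In this subsection model \eqref{model} holds with $d=1$, and $(\varepsilon_1,\ldots,\varepsilon_n)$ is exchangeable. No moments or continuity are assumed. The sign of $\Delta$ is known, and the estimator is
\[
\hat k_n=\arg\max_{0\le j\le n-1}\ {\rm sgn}(\Delta)\,\BZ_n(j/n).
\]
Put $u=k/n$, $\xi_i=\varepsilon_i/\Delta$ and $\bar\xi=n^{-1}\sum_i\xi_i$, and define
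\[
r_i=1-u+\xi_i-\bar\xi,\qquad\ell_i=1-r_i.
\]
The $r_i$ add up to $n-k$ and the $\ell_i$ add up to $k$. Let $\pi$ be a uniform random permutation of $\{1,\ldots,n\}$, independent of the errors, and let
\[
G=\{r_C>0\mbox{ and }\ell_C\ge0\mbox{ for all }C\in{\cal C}(\pi)\}.
\]

\begin{theorem}\label{finite}
For every integer $j$ we have $P(\hat k_n=k+j)=p_n(j)$, where
\begin{align*}
p_n(x)&=E\Big[\sum_{J\subset{\cal C}(\pi)}(-1)^{|J|}\one\{r_J\le x\};\ G\Big],&&x\ge0,\\
p_n(-x)&=E\Big[\sum_{J\subset{\cal C}(\pi)}(-1)^{|J|}\one\{\ell_J<x\};\ G\Big],&&x>0.
\end{align*}
In particular $P(\hat k_n=k)=P(G)$. The function $p_n$ is nonnegative, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, so $k$ is a mode of $\hat k_n$. For $\lambda>0$,
\begin{equation}\label{product}
\lambda\int_0^\infty e^{-\lambda x}p_n(x)\,dx=E\Big[\prod_{C\in{\cal C}(\pi)}(1-e^{-\lambda r_C});\ G\Big],
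\end{equation}
and the same holds with $p_n(-x)$ and $\ell_C$ in place of $p_n(x)$ and $r_C$.
\end{theorem}
\begin{proof}
For a word of length $n$ consider the following conditions, each required for all $1\le m\le n$:
\begin{align*}
A_x&:\quad s_m>\min(m,x),\qquad s_n-s_{n-m}\le m&&(x\ge0),\\
A_{-x}&:\quad m-s_m\ge\min(m,x),\qquad s_n-s_{n-m}>0&&(x>0).
\end{align*}

We first show that $p_n(x)$ is the probability that $(r_1,\ldots,r_n)$ satisfies $A_x$, for every real $x$. By exchangeability, this probability is the expected proportion of orderings that satisfy $A_x$. For $x\ge0$ apply Theorem \ref{count} with $y_i=r_i$. For $A_{-x}$ fix the values $r_i$ and apply it with $y_i=\ell_i+\eta$. If $\eta>0$ is small enough, the orderings counted there are those for which the $r_i$ satisfy $A_{-x}$, the good permutations are those in $G$, and $y_J\le x$ is equivalent to $\ell_J<x$.

The conditions $A_x$ and $A_{-x}$ become stronger as $x$ grows, and the reversal of a word satisfying $A_{-x}$ satisfies $A_0$. This gives the monotonicity of $p_n$. Formula \eqref{product} and its analogue follow by integrating term by term. Since $\sum_J(-1)^{|J|}=0$, the function $p_n$ vanishes outside $[-k,n-k)$.

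It remains to identify the event $\{\hat k_n=t\}$ for $0\le t\le n-1$. Put $c_t=n\BZ_n(t/n)/\Delta$. Then $c_0=c_n=0$ and $c_i-c_{i-1}=r_i-\one\{i>k\}$. The event is
\[
c_{t-m}<c_t\quad(1\le m\le t),\qquad c_{t+m}\le c_t\quad(1\le m\le n-t).
\]

Let $t=k+x$ with $x\ge0$, and take the word $(r_t,\ldots,r_1,r_n,\ldots,r_{t+1})$. The event says that the first inequality of $A_x$ holds for $m\le t$ and the second for $m\le n-t$. The remaining inequalities follow from these, because $s_n=n-k$. Indeed, for $m>t$ we have $s_m\ge s_n-(n-m)=m-k>x$. For $m>n-t$, put $m'=n-m<t$; then $s_{m'}\ge\min(m',x)\ge m'-k$, that is $s_n-s_{m'}\le m$.

Let $t=k-x$ with $x>0$, and take the word $(r_{t+1},\ldots,r_n,r_1,\ldots,r_t)$. The event says that the first inequality of $A_{-x}$ holds for $m\le n-t$ and the second for $m\le t$. Again the others follow. For $m>n-t$ we have $m-s_m\ge m-s_n>x$. For $m>t$ and $m'=n-m$ we have $s_{m'}\le(m'-x)^+<n-k=s_n$.

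In both cases $\hat k_n=t$ if and only if a fixed rearrangement of $(r_1,\ldots,r_n)$ satisfies $A_{t-k}$. By exchangeability this has probability $p_n(t-k)$.
\end{proof}

Each factor in \eqref{product} is $O(\lambda)$. Hence the $q$-th moment of $p_n$ involves only permutations with at most $q+1$ cycles, and so only $q$-dimensional distributions of the centred partial sums of the errors. To pass from integrals to sums we use the following fact.

\begin{lemma}\label{round}
If $p\ge0$ is nonincreasing on $[0,\infty)$ and $\int_0^\infty xp(x)\,dx<\infty$, then
\[
\Big|\sum_{j\ge1}jp(j)-\int_0^\infty xp(x)\,dx\Big|\le\frac12\int_0^\infty p(x)\,dx.
\]
\end{lemma}
\begin{proof}
By integration over the level sets of $p$, it is enough to treat the indicator of $[0,r)$ or $[0,r]$. The largest integer $i$ in this interval satisfies $r-1\le i\le r$, so $|i(i+1)-r^2|\le r$.
\end{proof}

For $1\le m\le n-1$ let $w_m=\sum_{i\le m}(\xi_i-\bar\xi)$ and
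\[
G_m=\{-(1-u)m<w_m\le um\}\cap\{-u(n-m)\le w_m<(1-u)(n-m)\}.
\]
With sums over $1\le m\le n-1$, define
\[
a_n=\frac12\sum_mP(G_m^c),\quad
b_n=-\sum_m\frac{(n-2m)E[w_m;G_m]}{2m(n-m)},\quad
v_n=\sum_m\frac{E[w_m^2;G_m]}{m(n-m)}.
\]

\begin{corollary}\label{finmom}
We have $P(\hat k_n<k)\le u\le P(\hat k_n\le k)$, and
\begin{align*}
\big|E(\hat k_n-k)-\{(1-2u)(a_n+\tfrac12)+b_n\}\big|&\le\tfrac12,\\
\big|E|\hat k_n-k|-\{v_n+(u^2+(1-u)^2)(a_n+\tfrac12)+(1-2u)b_n\}\big|&\le\tfrac12.
\end{align*}
If the error vector has the same law as its negative, then $(1-2u)b_n\ge0$. In that case the bias is directed towards the centre of the sample, up to half an observation.
\end{corollary}
\begin{proof}
Both sides of \eqref{product} are entire in $\lambda$, since $0\le r_C\le n$ on $G$. The permutation has one cycle with probability $1/n$, and then $G$ holds. Comparing the coefficients of $\lambda$ gives $\int_0^\infty p_n=1-u$, and likewise $\int_{-\infty}^0p_n=u$. By monotonicity $\sum_{j\ge1}p_n(j)\le1-u\le\sum_{j\ge0}p_n(j)$, which is the first claim.

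There are $n!/(m(n-m))$ ordered pairs of complementary cycles of lengths $m$ and $n-m$. When the first is supported by $\{1,\ldots,m\}$, the event $G$ is $G_m$. Comparing the coefficients of $\lambda^2$ therefore gives
\begin{align*}
\int_0^\infty xp_n(x)\,dx
&=\frac{n(1-u)^2}2-\sum_m\frac{E[((1-u)m+w_m)((1-u)(n-m)-w_m);G_m]}{2m(n-m)}\\
&=(1-u)^2(a_n+\tfrac12)+(1-u)b_n+\tfrac12v_n.
\end{align*}
In the same way, with the product $(um-w_m)(u(n-m)+w_m)$,
\[
\int_0^\infty xp_n(-x)\,dx=u^2(a_n+\tfrac12)-ub_n+\tfrac12v_n.
\]
Take the difference and the sum, and apply Lemma \ref{round} on each half-line.

Finally, $G_m$ says that $w_m$ lies in an interval with endpoints
\[
-\min\{(1-u)m,\ u(n-m)\}\quad\mbox{and}\quad\min\{um,\ (1-u)(n-m)\}.
\]
This interval extends strictly further to the left than to the right if $(1-2u)(n-2m)>0$, and strictly further to the right if $(1-2u)(n-2m)<0$. For symmetric $w_m$ it follows that $(1-2u)(n-2m)E[w_m;G_m]\le0$.
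\end{proof}

\begin{remark}
The estimator $\hat u_n$ does not use the sign of $\Delta$. For $d=1$ it maximizes $|c_t|$. Since $c_t\ge w_t$ and $c_k=nu(1-u)+w_k$, we have $n\hat u_n=\hat k_n$ unless $2\max_m|w_m|\ge nu(1-u)$. If the $\xi_i$ are i.i.d.\ with variance $\sigma^2$, Kolmogorov's inequality shows that Theorem \ref{finite} gives the law of $n\hat u_n$ with an error in total variation of at most $16\sigma^2/(nu^2(1-u)^2)$.
\end{remark}

\subsection{The maximum of the two-sided random walk}\label{sub2}

Let $\xi_i$, for all integers $i$, be i.i.d.\ with a continuous distribution and mean zero, and let $0<\rho<1$. Define
\begin{equation}\label{V}
V_0=0,\qquad V_i-V_{i-1}=\xi_i+\one\{i\le0\}-\rho,\qquad K=\arg\max_iV_i.
\end{equation}
The walk drifts to $-\infty$ in both directions, and its maximizer is almost surely unique. The case $\rho=1/2$ is the limit of the least squares estimator \cite{Bai}, and for normal errors it is Hinkley's distribution. Reversing time shows that $-K$ is the variable \eqref{V} associated with $-\xi_i$ and $1-\rho$. It is therefore enough to find $P(K=j)$ for $j\ge0$.

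For $m\ge0$ put $W_m=\xi_1+\cdots+\xi_m$ and $S_m=W_m+(1-\rho)m$. For $m\ge1$ let $O_m=\{S_m\notin(0,m]\}$, and define
\[
p_0=\exp\Big\{-\sum_{m\ge1}\frac{P(O_m)}m\Big\},\qquad
\nu(dy)=\sum_{m\ge1}\frac1mP(S_m\in dy,\ 0<S_m\le m).
\]
The walk $S$ is transient, so the expected number of its visits to an interval of length one is bounded uniformly in the interval. Hence $\hat\nu(\lambda)<\infty$ for all $\lambda>0$. Let $T$ be the maximizer of the one-sided walk $V_m=S_m-m$, $m\ge0$. Let $H$ be independent of the $\xi_i$ and distributed as the first strictly positive value of $S$.

\begin{theorem}\label{limit}
For every integer $j\ge0$,
\begin{equation}\label{series}
P(K=j)=p_0\sum_{q=0}^\infty\frac{(-1)^q}{q!}\,\nu^{*q}([0,j]).
\end{equation}
The function $p=p_0{\cal E}_\nu$ is nonincreasing and has integral $1-\rho$. It satisfies
\begin{equation}\label{prob}
p(x)=\frac{1-\rho}{EH}\,P(S_T\le x<S_T+H),\qquad x\ge0,
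\end{equation}
and, for real $t\ne0$,
\begin{equation}\label{fourier}
\int_0^\infty e^{itx}p(x)\,dx=\frac{Ee^{itS_1}-1}{it}\exp\Big\{\sum_{m\ge1}\frac1mE[e^{itS_m}-1;O_m]\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Put
\[
\alpha=\exp\Big\{-\sum_{m\ge1}\frac{P(S_m\le0)}m\Big\},\qquad
\beta=\exp\Big\{-\sum_{m\ge1}\frac{P(S_m>m)}m\Big\}.
\]
Both are positive, and $p_0=\alpha\beta$. By \eqref{F2}, $\beta=P(S_m\le m\mbox{ for all }m)$.

Let $j\ge0$. The sequences $(V_{j+m}-V_j)_{m\ge1}$ and $(V_j-V_{j-m})_{m\ge1}$ are independent. They are distributed as $(S_m-m)_{m\ge1}$ and $(S_m-\min(m,j))_{m\ge1}$, respectively. Thus $P(K=j)=\beta q_\infty(j)$, where $q_\infty$ is the decreasing limit of the functions $q_N$ of Theorem \ref{walk}. That theorem gives
\[
(1-z)\sum_{N\ge0}z^Nq_N(x)=\exp\Big\{-\sum_{m\ge1}\frac{z^m}mP(S_m\le0)\Big\}{\cal E}_{\nu_z}(x).
\]
Let $z\uparrow1$. The left side tends to $q_\infty(x)$. Since $\nu_z\uparrow\nu$, dominated convergence shows that the right side tends to $\alpha{\cal E}_\nu(x)$. This proves \eqref{series}. It also shows that $p=\beta q_\infty$ is nonnegative and nonincreasing. As $\sum_jp(j)\le1$, it is integrable.

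Apply \eqref{F2} to the walk $S$ and let $z\uparrow1$. For $\lambda>0$ we obtain
\[
1-Ee^{-\lambda H}=\exp\Big\{-\sum_{m\ge1}\frac1mE[e^{-\lambda S_m};S_m>0]\Big\}.
\]
The time $T$ is the last strict ascending ladder epoch of $S_m-m$, or $0$ if there is none. Sum over the number of ladder epochs, and apply \eqref{F2} to this walk with $z=e^{-\lambda}$. This gives
\begin{equation}\label{ST}
Ee^{-\lambda S_T}=\beta\exp\Big\{\sum_{m\ge1}\frac1mE[e^{-\lambda S_m};S_m>m]\Big\}.
\end{equation}
Multiplying these two identities and using \eqref{lap},
\[
\lambda\int_0^\infty e^{-\lambda x}p(x)\,dx=\alpha\beta e^{-\hat\nu(\lambda)}
=\alpha\,E\big[e^{-\lambda S_T}-e^{-\lambda(S_T+H)}\big].
\]
By uniqueness of Laplace transforms and right continuity,
\[
p(x)=\alpha P(S_T\le x<S_T+H).
\]
Hence $\int p=\alpha EH$, and the left side of \eqref{fourier} equals $\alpha\,Ee^{itS_T}(Ee^{itH}-1)/(it)$.

By \eqref{ST}, $S_T$ has a compound Poisson law, and
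\[
Ee^{itS_T}=\exp\Big\{\sum_{m\ge1}\frac1mE[e^{itS_m}-1;S_m>m]\Big\}.
\]
Combining \eqref{F2} with $1-zEe^{itS_1}=\exp\{-\sum_mz^mEe^{itS_m}/m\}$, and letting $z\uparrow1$, we also have
\[
\alpha(Ee^{itH}-1)=(Ee^{itS_1}-1)\exp\Big\{\sum_{m\ge1}\frac1mE[e^{itS_m}-1;S_m\le0]\Big\}.
\]
This proves \eqref{fourier}. Letting $t\to0$ gives $\alpha EH=ES_1=1-\rho$, and \eqref{prob} follows.
\end{proof}

\begin{remark}
Formula \eqref{prob} says that $p/(1-\rho)$ is the density of the sum of three terms: the time $T$ of the one-sided maximum, its height $V_T$, and an independent overshoot with density $P(H>x)/EH$. No conditioning on the other side of the change is left.
\end{remark}

\begin{remark}
If $V$ is maximized only over $\{-k,\ldots,n-k\}$, the maximizer equals $j\in\{0,\ldots,n-k\}$ with probability
\[
q_{k+j}(j)\,P(S_m\le m,\ 1\le m\le n-k-j).
\]
So Theorem \ref{walk} and \eqref{F1}, with $\rho=1/2$, also give the finite sample law of the least squares estimator over $\{0,\ldots,n\}$ when the two means are known.
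\end{remark}

\begin{corollary}\label{limmom}
Suppose that $\sigma^2=E\xi_1^2<\infty$. Then the series $a=\sum_mP(O_m)$ and $b=\sum_mE[W_m;O_m]/m$ converge absolutely, and
\begin{align*}
\big|EK-\{(1-2\rho)(a+\tfrac12)+b\}\big|&\le\tfrac12,\\
\big|E|K|-\{\sigma^2+(\rho^2+(1-\rho)^2)(a+\tfrac12)+(1-2\rho)b\}\big|&\le\tfrac12.
\end{align*}
\end{corollary}
\begin{proof}
Apply \eqref{F3} to $S_m-m$ and to $-S_m$. It follows that $a<\infty$ and $\sum_mE[|S_m|;O_m]/m<\infty$, so $b$ converges absolutely. Moreover $K^+\le T\le S_T$ and $ES_T<\infty$, so $\int xp(x)\,dx<\infty$. Differentiating \eqref{fourier} at $t=0$ gives
\begin{align*}
\int_0^\infty xp(x)\,dx&=\frac{ES_1^2}2+(1-\rho)\sum_{m\ge1}\frac{E[S_m;O_m]}m\\
&=\frac{\sigma^2}2+(1-\rho)^2(a+\tfrac12)+(1-\rho)b.
\end{align*}
For $-K$ the corresponding integral is $\sigma^2/2+\rho^2(a+\frac12)-\rho b$. The claims follow from Lemma \ref{round}.
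\end{proof}

For least squares, the mean absolute error of the limit is therefore within $1/2$ of
\[
\sigma^2+\frac14+\frac12\sum_{m\ge1}P(|W_m|>m/2),
\]
whether or not the errors are symmetric.

\subsection{Estimation with several moments}\label{sub3}

We return to the estimator \eqref{est}, with any $d$ and with no knowledge of $\Delta$. The convergence argument is of a standard type (compare \cite{AH,Bai}), and is included to identify the parameters of the limit.

\begin{theorem}\label{multi}
In model \eqref{model} let $\Delta\ne0$ be fixed and $k=\lfloor nu_*\rfloor$, with $0<u_*<1$. Let the $\varepsilon_i$ be i.i.d.\ with a fixed law, mean zero and finite nonsingular covariance $\Sigma$. Suppose that
\[
\xi_i=\frac{\Delta^\top\Sigma^{-1}\varepsilon_i}{\Delta^\top\Sigma^{-1}\Delta}
\]
has a continuous distribution. Then $n\hat u_n-k$ converges in distribution to the variable $K$ of Theorem \ref{limit}, with $\rho=u_*$.
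\end{theorem}
\begin{proof}
We may take $\varepsilon_{k+i}=\tilde\varepsilon_i$ for one two-sided i.i.d.\ sequence $(\tilde\varepsilon_i)$, since this does not alter the law of $\hat u_n$ for any $n$. All the limits below hold almost surely. Put $\gamma=u_*(1-u_*)$ and $c_j=n\BZ_n(j/n)$. By the strong law of large numbers,
\[
\widehat\Sigma_n^{-1}\to A=(\Sigma+\gamma\Delta\Delta^\top)^{-1},\qquad
\sup_u\|\BZ_n(u)-(\min(u,u_*)-uu_*)\Delta\|\to0.
\]
Hence $\hat u_n\to u_*$.

Let $Q$ be the two-sided walk with $Q_0=0$ and increments $\tilde\varepsilon_i+(\one\{i\le0\}-u_*)\Delta$. Then $\|Q_i\|=O(|i|)$. The vector $A\Delta$ is a positive multiple of $\Sigma^{-1}\Delta$, so $V_i=\Delta^\top AQ_i/\Delta^\top A\Delta$ is the walk \eqref{V}. Now $n\hat u_n-k$ maximizes
\[
D_n(i)=\frac{(c_{k+i}+c_k)^\top\widehat\Sigma_n^{-1}(c_{k+i}-c_k)}{2n\gamma\,\Delta^\top A\Delta}.
\]
Along any sequence $i=i_n=o(n)$ we have $(c_{k+i}+c_k)/n\to2\gamma\Delta$ and $c_{k+i}-c_k=Q_i+o(|i|)$. Thus $D_n(i)=V_i+o(|i|)$. Since $D_n(0)=0$ and $\limsup_{|i|\to\infty}V_i/|i|<0$, the sequence $n\hat u_n-k$ is bounded. As $D_n\to V$ pointwise, this sequence is eventually equal to the unique maximizer of $V$.
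\end{proof}

\section{Examples}\label{examples}

\subsubsection*{Normal observations}

Let the $\xi_i$ be $N(0,\sigma^2)$; in Theorem \ref{multi}, $\sigma^{-2}=\Delta^\top\Sigma^{-1}\Delta$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $t_m=\sqrt m/\sigma$. Then \eqref{series} holds with
\[
P(O_m)=\Phi(-\rho t_m)+\Phi(-(1-\rho)t_m),\qquad
\frac{\nu(dy)}{dy}=\sum_{m\ge y}\frac1{\sigma m^{3/2}}\,\phi\Big(\frac{y-(1-\rho)m}{\sigma\sqrt m}\Big)
\]
for $y>0$. For $\rho=1/2$, $p_0$ is Hinkley's value of $P(K=0)$.

Regard $m$ as a real variable. The function $P(O_m)$ decreases from $1$ and has integral $a^\circ=\frac12\sigma^2(\rho^{-2}+(1-\rho)^{-2})$. Hence $|a+\frac12-a^\circ|\le\frac12$. Next,
\[
b=\sum_{m\ge1}\frac{\phi(\rho t_m)-\phi((1-\rho)t_m)}{t_m}
=\int_\rho^{1-\rho}\sum_{m\ge1}st_m\phi(st_m)\,ds.
\]
The last summand is unimodal in $m$, with maximum $\phi(1)<1/4$ and integral $\sigma^2/s^2$. So $b$ is within $1/4$ of $\sigma^2(\rho^{-1}-(1-\rho)^{-1})$. Corollary \ref{limmom} now gives, for every $\sigma>0$,
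\[
\Big|EK-\frac{\sigma^2}2\Big(\frac1{\rho^2}-\frac1{(1-\rho)^2}\Big)\Big|\le\frac54,
\qquad\mbox{and}\qquad
\big|E|K|-3\sigma^2\big|\le\frac34\quad\mbox{if }\rho=\frac12.
\]
The main terms are the moments of the Brownian law of \cite{Yao,Stryhn}. That law is derived for shifts tending to zero, but these two moments are accurate for shifts of every size.

\subsubsection*{Gamma observations}

Let the $X_i$ be independent Gamma variables with a common shape, and let the rate change from $\theta_0$ to $\theta_1$. With $\psi(x)=\log x$, model \eqref{model} holds with $\Delta=\log(\theta_1/\theta_0)$, and the errors are centred logarithms of Gamma variables. All the results of Section \ref{cpp} apply. For instance, if $k/n=0.9$, then $k$ is a mode of $\hat k_n$, while $P(\hat k_n>k)\le0.1$ for every shape and every size of the change. This is the kind of asymmetry seen, for a different $\psi$, in the simulations of \cite{NN}.

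With $\psi(x)=x$ a change of rate or of shape is not a shift. The statement about the mode survives, by a standard interchange argument.

\begin{theorem}
Let $d=1$, and let the $\psi(X_i)$ be independent, with Lebesgue density $f_0$ for $i\le k$ and $f_1$ for $i>k$. Suppose that $f_1(s)f_0(t)\ge f_0(s)f_1(t)$ whenever $s<t$. Let $\hat k_n$ maximize $\BZ_n(j/n)$ over $0\le j\le n-1$. Then $P(\hat k_n=j)$ is nondecreasing for $j\le k$ and nonincreasing for $j\ge k$.
\end{theorem}
\begin{proof}
Let $D$ be the set of $y\in\BR^n$ such that $\sum_{i\le m}(y_i-\bar y)\le0$ for all $m$. Ties have probability zero, so $P(\hat k_n=j)$ is the probability that
\[
(\psi(X_{j+1}),\ldots,\psi(X_n),\psi(X_1),\ldots,\psi(X_j))\in D.
\]
Let $j'\in\{0,\ldots,n-1\}$ be a neighbour of $j$ which is further from $k$. The laws of the rotated vectors for $j$ and $j'$ differ in only two coordinates $l<l'$. These are $n-j$ and $n-j+k$ if $j'=j+1$, and $k-j+1$ and $n-j+1$ if $j'=j-1$. Their densities are $(f_1,f_0)$ for $j$ and $(f_0,f_1)$ for $j'$.

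Let $y'$ be $y$ with these two coordinates exchanged, and let $f(y)$ be the product of the densities of the other coordinates. Then $P(\hat k_n=j)-P(\hat k_n=j')$ equals
\[
\int_{y_l<y_{l'}}\big(\one_D(y)-\one_D(y')\big)\big(f_1(y_l)f_0(y_{l'})-f_0(y_l)f_1(y_{l'})\big)f(y)\,dy.
\]
When $y_l<y_{l'}$, the partial sums of $y$ do not exceed those of $y'$, and the totals agree. So $y'\in D$ implies $y\in D$, and the integrand is nonnegative.
\end{proof}

With $\psi(x)=x$ or $\psi(x)=-x$, according to the direction of the change, this covers a change in either one of the two parameters of the Gamma distribution.

\end{document}
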